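# Regression Models with Infinitely Many Parameters and Nonregular Errors: Consistency and Minimax Risk of Linear Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $y_i=\langle x_i,\theta\rangle+\varepsilon_i$, where $\theta\in\ell^2$ and the design is an arbitrary bounded sequence in $\ell^2$. For errors with finite variance and finite Fisher information, Li (1982) proved that a bounded linear functional is consistently estimable exactly when it is pairwise consistent. We solve the problem for bounded errors whose density behaves at both ends like the power $\alpha-1$ of the distance, $0<\alpha\le2$. This class includes the uniform and arcsine laws. The minimax risk of every functional over a ball is determined up to constants free of the design, the sample size and the dimension. It is that of a normal model with a least favorable normal prior and with random, observed error variances. Necessary and sufficient conditions for consistency follow, in a probabilistic and a deterministic form. Pairwise consistency remains sufficient when $\alpha=2$ and is insufficient for every $\alpha<2$.

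*Keywords and phrases:* consistency, Hilbert–Schmidt operator, infinite Fisher information, minimax risk, nonparametric regression, uniform errors.

## 1. Introduction.

Before estimators are compared, one wants to know what a design allows to be estimated at all. Consider

$$(1.1)\qquad y_i=\langle x_i,\theta\rangle+\varepsilon_i,\qquad \theta\in\ell^2,\quad \sup_i\|x_i\|<\infty,$$

with i.i.d. errors. Following Li (1982), call $T(\theta)=\langle v,\theta\rangle$ a *c.e.b.l. functional* (consistently estimable bounded linear functional) if some estimators $\hat T_n(y_1,\dots,y_n)$ converge to $T(\theta)$ in probability for every $\theta$.

For errors with finite variance and finite Fisher information, Li showed that this happens if and only if $\sum_i\langle x_i,\theta\rangle^2=\infty$ whenever $T(\theta)\ne0$. This extends the work of Wu (1980) on least squares. The principle behind it is that *pairwise consistency implies consistency*: it is enough to tell each such $\theta$ from $0$.

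Li's Example 3 shows that the series no longer describes pairwise consistency when the errors are uniform. This leaves open whether the principle survives, and what the right condition is. We answer both questions for known error densities

$$(1.2)\qquad f(y)=(y-a)^{\alpha-1}(b-y)^{\alpha-1}f_0(y),\qquad a<y<b,$$

where $f_0$ is positive and infinitely differentiable on $[a,b]$. We take $0<\alpha\le2$, which is the whole range in which the Fisher information is infinite.

The answer is a comparison with the model

$$(1.3)\qquad \tilde y_i=\langle x_i,\theta\rangle+U_iZ_i,\qquad P(U_i\le u)=u^\alpha\quad(0\le u\le1).$$

Here the $Z_i$ are standard normal, all the $U_i$ and $Z_i$ are independent, and the $U_i$ are observed. Theorem 2.1 says that the minimax risk in (1.1) over a ball is, up to constants, the largest Bayes risk in (1.3) over normal priors of bounded trace. Consistency is therefore governed by the random series $\sum_i\langle x_i,\theta\rangle^2/U_i^2$. Pairwise consistency asks that it diverge almost surely for each $\theta$ with $T(\theta)\neq0$. Consistency asks that, almost surely, it diverge for all such $\theta$ at once in the range of any given Hilbert–Schmidt operator.

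For normal errors, the minimax risk of linear functionals is determined by one-dimensional subproblems (Donoho 1994). Nonregular errors in a fixed dimension are treated by Ibragimov and Has'minskii (1981) and Smith (1994). Yi and Neykov (2024) give dimension-dependent bounds for uniform errors. In nonparametric boundary models, rates over Hölder classes are known for the function (Jirak, Meister and Reiß 2014) and for weighted integrals (Korostelev and Tsybakov 1993; Reiß and Selk 2017). The last paper is the closest to ours, and we borrow from it the use of exactly unbiased statistics built from observations near the edge. Compton and Valiant (2025) construct location families in which two-point bounds cannot be attained. As far as we know, the literature contains neither a criterion nor a risk formula valid for all bounded designs in (1.1), even for uniform errors.

Section 2 contains the main theorems. Section 3 makes the criterion explicit and settles the question of pairwise consistency. Section 4 treats nonparametric regression. The two propositions that carry most of the work are proved in the Appendix.

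## 2. Main results.

Let

$$R_n(\delta)=\inf_{\hat T_n}\ \sup_{\|\theta\|\le\delta}E(\hat T_n-T(\theta))^2,$$

and let $L\ge\delta\sup_i\|x_i\|$. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $f$ and $L$. Operators are ordered as quadratic forms, and $ee'$ is the operator $z\mapsto\langle e,z\rangle e$.

For a nonnegative trace class operator $S$, put

$$(2.1)\qquad \rho_n(S)=E\min_{q\in R^n}\Big\{\Big\|S^{1/2}\Big(v-\sum_{i\le n}q_ix_i\Big)\Big\|^2+\sum_{i\le n}q_i^2U_i^2\Big\}.$$

This is the Bayes risk for $T$ in (1.3) under the prior $N(0,S)$. If $S=AA^*$, the minimum in (2.1) equals

$$(2.2)\qquad \max_z\Big\{2T(Az)-\|z\|^2-\sum_{i\le n}\langle x_i,Az\rangle^2/U_i^2\Big\}.$$

**Theorem 2.1.** *For every $n$, every design and every bounded linear functional,*

$$R_n(\delta)\asymp\sup\{\rho_n(S):\ S\ge0,\ \operatorname{tr}S\le\delta^2\}.$$

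The right side is a concave maximization problem. Its deterministic counterpart needs some notation. Let

$$h(\sigma)=\sigma^\alpha\ \ (\alpha<2),\qquad h(\sigma)=\sigma^2\log(e+1/\sigma)\ \ (\alpha=2),\qquad k_0=\lfloor2/\alpha\rfloor.$$

Given $S$, put $\sigma_i=\|S^{1/2}x_i\|$ and $e_i=S^{1/2}x_i/\sigma_i$, discarding indices with $\sigma_i=0$.

A *point* is a pair $p=(i,t)$ of an index and a *scale* $t\in(0,1]$; we write $e_p=e_i$ and $t_p=t$. The measure $\mu$ on points is $h(\sigma_i)\,d(t^\alpha)$ on those of index $i$. For a finite configuration $J$ of points, define

$$H_J=\sum_{p\in J}e_pe_p'/t_p^2,\qquad M_J=\mathrm{Id}-(\mathrm{Id}+H_J)^{-1}.$$

Thus $M_J$ is the covariance removed from a standard normal vector by observing its components along the $e_p$ with standard deviations $t_p$. If $\Gamma_J$ is the Gram matrix of the $e_p$ plus $\operatorname{diag}(t_p^2)$, then

$$(2.3)\qquad M_J=\sum_{p,q\in J}(\Gamma_J^{-1})_{pq}\,e_pe_q'.$$

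Define *$N$-clusters* recursively. A single point is an $N$-cluster. The union of two disjoint $N$-clusters $I,J$ is an $N$-cluster if $\operatorname{tr}(M_IM_J)>1/(4N^2)$. Integrating over $k$-tuples of points, set

$$Q_k^N=\int_{N\text{-clusters}}M_J\,\mu^k(dJ),\qquad Q_k=Q_k^{k_0}.$$

For an infinite design these are quadratic forms with values in $[0,\infty]$. Note that $Q_1$ lies between $\frac12$ and $1$ times $\sum_ih(\sigma_i)e_ie_i'$.

**Theorem 2.2.** *Under (1.1) and (1.2), the following are equivalent.*

(i) *$T$ is a c.e.b.l. functional.*

(ii) *For every Hilbert–Schmidt operator $A$, with probability one,*

$$\sum_{i=1}^\infty\langle x_i,\theta\rangle^2/U_i^2=\infty\quad\text{for all }\theta\in\operatorname{range}(A)\text{ with }T(\theta)\ne0.$$

(iii) *$\rho_n(S)\to0$ for every nonnegative trace class $S$.*

(iv) *For every such $S$ with $\langle v,Sv\rangle>0$, at least one of $Q_1,\dots,Q_{k_0}$ is unbounded.*

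(v) *$R_n(\delta)\to0$ for every $\delta$.*

The proofs use three results. In the first two, the $Q_k$ are formed from $x_1,\dots,x_n$.

**Proposition 2.1.** *For every prior on $\{\|\theta\|\le\delta\}$ there is an $S\ge0$ with $\operatorname{tr}S\le\delta^2$ such that the Bayes risk for $T$ in (1.1) is at most $\langle v,Sv\rangle$, and $\|Q_k\|\le C$ for $k\le k_0$.*

**Proposition 2.2.** *If $\|Q_k\|\le C_0$ for $k\le k_0$, then $\rho_n(S)\ge c\langle v,Sv\rangle$, where $c>0$ depends only on $\alpha$ and $C_0$.*

**Lemma 2.1.** *The Bayes risk for $T$ in (1.1) under $N(0,S)$ is at least $c\rho_n(S)$, where $c>0$ depends only on $f$.*

**Proof.** Choose a smooth dyadic partition $\sum_l\chi_l^2=1$ of $(a,b)$. Here $\chi_l$ is supported at distance of order $2^{-l}$ from the ends, $|\chi_l'|\lesssim2^l$, and $\int\chi_l^2\asymp2^{-l}$. Given $\varepsilon_i$, draw a label equal to $l$ with probability $\chi_l(\varepsilon_i)^2$, and reveal it. This cannot increase the Bayes risk.

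Label $l$ has probability of order $2^{-\alpha l}$. Given this label, the error has density proportional to $\chi_l^2f$, with Fisher information $O(4^l)$. So the conditional Fisher informations $\mathcal I_i$ are independent and stochastically at most $CU_i^{-2}$.

By the multivariate van Trees inequality (Gill and Levit 1995), the conditional Bayes risk is at least (2.2) with $U_i^{-2}$ replaced by $\mathcal I_i$. Now take expectations. □

**Proof of Theorem 2.1.** We may project $\theta$ on the span of $v,x_1,\dots,x_n$. The parameter set is then compact, the model is continuous in total variation, and estimates can be confined to a compact interval. By the minimax theorem (Wald 1950), $R_n(\delta)$ is the supremum of the Bayes risks. The upper bound now follows from the two propositions.

For the lower bound, let $\operatorname{tr}S\le\delta^2$. Let $C_S$ be the posterior covariance in (1.3), which depends only on the $U_i$, and put $S_1=EC_S\le S$. By concavity, $\rho_n(S_1)\ge E\rho_n(C_S)$. The right side is the Bayes risk from two independent runs of (1.3). Two runs amount to one with precisions $U_i^{-2}+\tilde U_i^{-2}$, which are stochastically at most $2^{1+2/\alpha}U_i^{-2}$. Hence

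$$\rho_n(S_1)\gtrsim\rho_n(S)=\langle v,S_1v\rangle.$$

Take the prior $N(0,t^2S_1)$ with $t\le1$, and put $V=t^2\langle v,S_1v\rangle$. Since $\rho_n(t^2S_1)\ge t^2\rho_n(S_1)$, Lemma 2.1 bounds its Bayes risk below by $cV$, with $c$ free of $t$. Also $P(\|\theta\|>\delta)\le t^2$. Truncating a nearly minimax estimator at $\pm\lambda\sqrt V$ gives

$$cV\le2R_n(\delta)+8\lambda^2t^2V+2V\,E(|Z_1|-\lambda)_+^2.$$

Choose $\lambda$ large and then $t$ small. We get $R_n(\delta)\gtrsim\rho_n(S)$. □

**Proof of Theorem 2.2.**

"(i) ⇒ (iii)". Under the prior $N(0,S)$, consistency makes $T(\theta)$ almost surely a function of $y_1,y_2,\dots$. The Bayes risk tends to $0$ by martingale convergence. Apply Lemma 2.1.

"(ii) ⇔ (iii)". Fix the $U_i$. The expressions in braces in (2.2) decrease with $n$ and are weakly upper semicontinuous. Their maximizers lie in one weakly compact ball. So (2.2) decreases to the corresponding supremum with the infinite sum. That supremum is positive exactly when the sum is finite for some $z$ with $T(Az)\ne0$. Bounded convergence finishes the argument.

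"(iii) ⇒ (iv)". This follows from Proposition 2.2.

"(iv) ⇒ (v)". Suppose the decreasing sequence $R_n(\delta)$ has a positive limit. Proposition 2.1 gives operators $S_n$ with $\langle v,S_nv\rangle$ bounded away from $0$. Along a subsequence they converge in the weak operator topology to some $S$ with $\operatorname{tr}S\le\delta^2$ and $\langle v,Sv\rangle>0$.

Consider indices whose limiting $\sigma_i$ is positive. For these, the numbers $\sigma_i$, $\langle e_i,e_j\rangle$ and $\langle e_i,S_n^{1/2}u\rangle$ converge, for each fixed $u$. By (2.3), being a cluster is an open condition on the $\langle e_i,e_j\rangle$. Fatou's lemma therefore gives $\langle z,Q_kz\rangle\le C\|z\|^2$ for the limit $S$ and all $z=S^{1/2}u$. The bound extends to every $z$, because $Q_k$ is lower semicontinuous and the $e_i$ lie in the range of $S^{1/2}$. So (iv) fails.

"(v) ⇒ (i)". Use nearly minimax estimators for radii $\delta_n\to\infty$ such that $R_n(\delta_n)\to0$. They are even consistent in mean square. □

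## 3. Discussion.

We first spell out (iv). When $\alpha>1$ only $Q_1$ occurs. For $1<\alpha<2$, the uniform boundedness principle shows that $T$ fails to be a c.e.b.l. functional exactly when some Hilbert–Schmidt $A$ with $T\circ A\ne0$ satisfies

$$(3.1)\qquad \sum_i\frac{\langle x_i,Az\rangle^2}{\|A^*x_i\|^{2-\alpha}}<\infty\quad\text{for all }z.$$

Thus the bad directions of Wu and Li are replaced by bad operators. The weighting is the one used by Lewis (1978) for subspaces of $L_\alpha$.

When $2/3<\alpha\le1$, pairs of observations enter as well. Put $g_{ij}=\langle e_i,e_j\rangle$. Besides (3.1), a bad operator must satisfy

$$(3.2)\qquad \sum_{1/4<g_{ij}^2<1}(\sigma_i\sigma_j)^\alpha\,\phi(1-g_{ij}^2)\,\langle e_i-g_{ij}e_j,z\rangle^2<\infty\quad\text{for all }z,$$

where $\phi(x)=\log(e/x)$ for $\alpha=1$ and $\phi(x)=x^{\alpha-1}$ otherwise. In particular, (3.1) and (3.2) give the complete criterion for uniform errors.

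To see this, let $J=\{(i,t),(j,s)\}$ and $g=g_{ij}$. Then

$$\langle z,M_Jz\rangle=\frac{\langle e_j,z\rangle^2}{1+s^2}+\frac{\langle e_i-ge_j/(1+s^2),z\rangle^2}{1+t^2-g^2/(1+s^2)}.$$

Up to constant factors and terms $O(\langle e_j,z\rangle^2)$, this equals $\langle e_i-ge_j,z\rangle^2/(1-g^2+s^2+t^2)$. Every pair with $g^2>1/4$ is a cluster, and integrating over $s,t$ gives (3.2). Every two-point cluster has $g^2>1/16$, so all remaining terms total $O(\|Q_1\|^2\|z\|^2)$.

We turn to pairwise consistency. For bounded $u$, both the squared Hellinger distance between $f$ and $f(\cdot-u)$ and the quantity $E\min(1,u^2/U_1^2)$ are of order $h(|u|)$. Apply Kakutani's (1948) theorem to $\theta$ and to its small multiples. It shows that $T$ is pairwise consistent if and only if

$$(3.3)\qquad \sum_ih(|\langle x_i,\theta\rangle|)=\infty\quad\text{whenever }T(\theta)\ne0.$$

By the three-series theorem, this is (ii) for operators of rank one.

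**Corollary 3.1.** *If $\alpha=2$, pairwise consistency implies consistency. For each $\alpha<2$ there is a bounded design for which it does not.*

**Proof.** Let $\alpha=2$ and suppose $T$ is not a c.e.b.l. functional. Take $S$ with $\langle v,Sv\rangle>0$ and $Q_1$ bounded. Then

$$\sum_i\sigma_i^4\lesssim\sum_i\|Sx_i\|^2=\operatorname{tr}\Big(S\sum_i\sigma_i^2e_ie_i'\Big)<\infty.$$

Let $\theta=Sv$ and $u_i=\langle x_i,\theta\rangle$. Boundedness of $Q_1$ gives $\sum u_i^2\log(e+1/\sigma_i)<\infty$. If $|u_i|\ge\sigma_i^4$, then $h(|u_i|)\lesssim u_i^2\log(e+1/\sigma_i)$. Otherwise $h(|u_i|)\lesssim\sigma_i^4$. So (3.3) fails. The second assertion is Example 1. □

**Example 1.** Let $\alpha<2$ and $T(\theta)=\theta_0$. Block $k$ has $N_k=2^k$ parameters $\theta_{ki}$, with average $\bar\theta_k$. It has $N_k$ observations, with means

$$b_k\theta_0+\theta_{ki}-\bar\theta_k,\qquad b_k=N_k^{-1/\max(\alpha,1)}.$$

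These means sum to $N_kb_k\theta_0$. Hence each block contributes at least $|\theta_0|^\alpha$ to (3.3), and $T$ is pairwise consistent.

Let $A$ be diagonal, with entry $1$ at $\theta_0$ and entries $\eta_k=k^{-1}N_k^{-1/2}$ on block $k$. It is Hilbert–Schmidt. Almost surely, in all but finitely many blocks, at most half of the $U_{ki}$ are below $\eta_k$. Take $\theta_0=1$. In those blocks, choose $\theta_{ki}$ with sum zero so that the mean is $0$ where $U_{ki}\le\eta_k$ and constant elsewhere. In the other blocks take $\theta_{ki}=0$.

The expected contribution of a block of the first kind to $\|A^{-1}\theta\|^2$ and to the series in (ii) is $O(N_kb_k^2\eta_k^{\alpha-2})$. This is summable, because $2-\alpha/2<2/\max(\alpha,1)$. So (ii) fails.

**Example 2.** For $\alpha\le1$, the form $Q_1$ alone does not decide consistency. For $k\ge3$, take $2^k$ observations with mean $\theta_k$ and $2^k$ with mean $\theta_k+s_k\eta_k\theta_0$, where $\eta_k=2^{-k/\alpha}$ and $s_k^2=1/(k\log^2k)$. Then $A=\operatorname{diag}(1,\eta_3,\eta_4,\dots)$ satisfies (3.1).

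Let $\eta_kt_k$ and $\eta_k\tilde t_k$ be the smallest $U$'s in the two groups. For every $\theta$, the series in (ii) is at least $\theta_0^2\sum s_k^2/(t_k^2+\tilde t_k^2)$. The last sum diverges almost surely, because its terms, truncated at $1$, have means at least $cs_k^2\log(1/s_k)$. So $\theta_0$ is consistently estimable.

Finally, we note the limits of the results. The density is known, its two ends have the same exponent, and the design is bounded. We make no claim without these assumptions. The estimators are Bayes rules for nearly least favorable priors, and we do not address their computation.

## 4. Nonparametric regression.

Let $y_i=g(t_i)+\varepsilon_i$, with $t_i\in[0,1]$ and $g$ in the Sobolev space $W_2^m[0,1]$, $m\ge1$. Point evaluations are uniformly bounded, so every design is covered by (1.1).

**Theorem 4.1.** *For $0\le k<m$, the derivative $g^{(k)}(t^*)$ is consistently estimable if and only if $\sum_{t_i\in O}h(|t_i-t^*|^k)=\infty$ for every neighborhood $O$ of $t^*$. Here $0^0=1$.*

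For $\alpha<2$, the exponent $2k$ in Li's limiting points of degree $k$ thus becomes $\alpha k$.

**Proof.** If the condition holds, then almost surely $\sum_{t_i\in O}|t_i-t^*|^{2k}/U_i^2=\infty$ for all $O$ in a countable base at $t^*$. Any $g$ with $g^{(k)}(t^*)\ne0$ satisfies $|g(t)|\ge c_g|t-t^*|^k$ near $t^*$, for some $c_g>0$. So (ii) holds. If the condition fails for some $O$, then $(t-t^*)^k$ times a smooth cutoff supported in $O$ violates (3.3). □

The propositions also give rates. For $\alpha=1$, the next one agrees with the rate known for Hölder boundaries (Korostelev and Tsybakov 1993; Reiß and Selk 2017).

**Theorem 4.2.** *Let $t_i=i/n$, $T(g)=\int_0^1g$ and $1\le\alpha<2$. Then $R_n(\delta)\asymp n^{-(2m+1)/(\alpha m+1)}$, with constants depending on $f$, $m$ and $\delta$.*

**Proof.** Split $[0,1]$ into $N\asymp n^{1/(\alpha m+1)}$ equal intervals.

For the lower bound, let $S$ be the covariance of a sum of $N$ disjoint bumps of height $cN^{-m}$ with independent standard normal coefficients. The $e_i$ are parallel within a bump and orthogonal between bumps. Each bump has bounded $\mu$-mass, so the $Q_k$ are bounded. Proposition 2.2 and Theorem 2.1 give $R_n\gtrsim\langle v,Sv\rangle\asymp N^{-2m-1}$.

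For the upper bound, take $S$ from Proposition 2.1, and let $x_t$ represent evaluation at $t$. The curve $u(t)=S^{1/2}x_t$ has $\int\|u^{(m)}\|^2\le\delta^2$. Piecewise Taylor expansion gives a subspace of dimension at most $mN$ whose distances $d_i$ from the $u(t_i)$ satisfy $n^{-1}\sum d_i^2\lesssim N^{-2m}$.

Taking the trace of $Q_1$ on this subspace gives $\sum_{\sigma_i\ge2d_i}\sigma_i^\alpha\lesssim N$. Hence $n^{-1}\sum\sigma_i^\alpha\lesssim N^{-\alpha m}$. By Jensen's inequality, $n^{-1}\sum\sigma_i^{2-\alpha}\lesssim N^{-(2-\alpha)m}$.

A composite quadrature rule has weights $|q_i|\lesssim1/n$ with $\|v-\sum q_ix_i\|\lesssim n^{-m}$. Using $Q_1$ again,

$$\langle v,Sv\rangle\lesssim\sum q_i^2\sigma_i^{2-\alpha}+n^{-2m}\lesssim N^{-2m-1}.\qquad\square$$

## Appendix. Proofs of the two propositions.

Throughout the Appendix the design is finite.

### A.1. Clusters.

We have $0\le M_I\le M_J\le\mathrm{Id}$ for $I\subset J$, and $\operatorname{tr}M_J\le|J|$. Also,

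$$(A.1)\qquad H_J\le\lambda H_I\ \text{ with }\lambda\ge1\quad\text{implies}\quad M_J\le\lambda M_I.$$

Write $M_J^-=\sum_{I\subsetneq J}M_I$. For $|J|\ge2$ and $p\in J$,

$$(A.2)\qquad M_J\le4t_p^{-2}M_J^-.$$

Indeed, with $I=J\setminus p$, the rank-one update formula gives

$$\langle z,(M_J-M_I)z\rangle\le t_p^{-2}\langle e_p,z-M_Iz\rangle^2\le t_p^{-2}\langle z,(4M_p+2M_I)z\rangle.$$

The next lemma uses the multiple scattering series (Watson 1953). A *walk* is a sequence $j_1,\dots,j_m$, $m\ge0$, whose consecutive entries differ.

**Lemma 1.** *A configuration $J$ with $|J|\le N$ has a partition into $N$-clusters $J_1,\dots,J_r$ such that $o_{jl}:=\operatorname{tr}(M_{J_j}M_{J_l})^{1/2}\le1/(2N)$ for $j\ne l$. For this partition, $M_J\le2\sum_jM_{J_j}$. Moreover, let $I\subset J$ and $M_j=M_{I\cap J_j}$. Then for each $j$,*

$$(A.3)\qquad \mathrm{Id}-M_I=\sum_{\rm walks}(-1)^mM_{j_1}\cdots M_{j_m}=(\mathrm{Id}-M_j)\sum_{{\rm walks},\ j_1\ne j}(-1)^mM_{j_1}\cdots M_{j_m},$$

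*where both sums include the empty walk.*

**Proof.** Start from single points and merge blocks as long as possible. This gives the partition.

Fix a vector $w$. Put $z=(\mathrm{Id}-M_I)w$ and $w_j=(\mathrm{Id}+H_{I\cap J_j})z$. Then

$$z=(\mathrm{Id}-M_j)w_j=w-\sum_lM_lw_l,\qquad w_j=w-\sum_{l\ne j}M_lw_l.$$

Thus $(M_j^{1/2}w_j)_j=(\mathrm{Id}+O)^{-1}(M_j^{1/2}w)_j$. Here $O$ has zero diagonal blocks and off-diagonal blocks $M_j^{1/2}M_l^{1/2}$, of norm at most $o_{jl}$. So $\|O\|\le1/2$, which gives the inequality. The Neumann series gives (A.3). □

**Lemma 2.** *Let $k\le N$, $B\ge1$ and $Y=2^{N+2}N^3$. Suppose $\|Q_j^N\|\le B^{j^2}$ for $j<k$. Then for every configuration $I$ of size $m$, $1\le m\le k$,*

$$(A.4)\qquad \mu^{k-m}\{\tilde I:\ I\cup\tilde I\text{ is an $N$-cluster}\}\le Y^{k-1}B^{(k-m)^2}.$$

*Consequently,*

$$(A.5)\qquad \int_{N\text{-clusters}}M_J^-\,d\mu^k\le2^{2k+1}Y^{k-1}\sum_{m=1}^{k-1}B^{(k-m)^2}Q_m^N.$$

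**Proof.** Use induction on $k$; the case $k=1$ is trivial. A larger cluster splits, in one of fewer than $2^k$ ways, into clusters $J_1,J_2$ with $4N^2\operatorname{tr}(M_{J_1}M_{J_2})>1$. If both meet $I$, multiply the two inductive bounds. If $J_2$ misses $I$, integrate over it first. This gives at most

$$4N^2\operatorname{tr}(M_{J_1}Q^N_{|J_2|})\le4N^3B^{|J_2|^2},$$

and the inductive bound applies to $J_1$. This proves (A.4).

By Lemma 1, $M_J^-$ is at most $2^{k+1}$ times the sum of $M_I$ over the proper subsets $I$ that are $N$-clusters. Integrate over $J\setminus I$ by (A.4) to get (A.5). □

### A.2. Proof of Proposition 2.2.

In this subsection constants depend on $\alpha$ and $C_0$. We first show that large clusters are controlled by small ones.

**Lemma 3.** *There is a constant $C_1$ such that $\|Q_k^N\|\le C_1^{Nk^2}$ whenever $N\ge\max(k,k_0)$.*

**Proof.** We claim that for $k\ge2$,

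$$(A.6)\qquad Q_k^N\le C_0\,\mathrm{Id}+C\int_{N\text{-clusters}}M_J^-\,d\mu^k.$$

Let $k\le k_0$. The $k_0$-clusters contribute at most $C_0\mathrm{Id}$. Every other $J$ has $M_J\le2M_J^-$ by Lemma 1.

Let $k>k_0$. Write $J^l$ for $J$ with all scales multiplied by $2^l$. Take the largest $l\ge0$ for which $J^l$ is an $N$-cluster with scales at most $1$. Either $J^l$ has a scale above $1/2$, or $J^{l+1}$ is not an $N$-cluster. In both cases (A.1), (A.2) and Lemma 1 give $M_J\le C4^lM^-_{J^l}$. The change of variables $J\mapsto J^l$ produces a factor $2^{-lk\alpha}$. Since $k\alpha\ge(k_0+1)\alpha>2$, we may sum over $l$. This proves (A.6).

Now use induction on $k$ with $B=C_1^N$. For $1\le m<k$ we have $(k-m)^2+m^2\le k^2-2(k-1)$. So (A.5) and (A.6) bound $\|Q_k^N\|$ by $C_0+(CY/B^2)^{k-1}B^{k^2}$. This is at most $B^{k^2}$ when $C_1$ is large. □

Fix a unit vector $w$ and define

$$\Delta(J)=\sum_{I\subset J}(-1)^{|J|-|I|}(\mathrm{Id}-M_I)w,\qquad \Theta(J)=t_p^{-1}\langle e_p,\Delta(J\setminus p)+\Delta(J)\rangle,$$

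where $p$ is the last point of the tuple $J$.

**Lemma 4.** *For $k\ge1$, $\ \int(\|\Delta\|^2+\Theta^2)\,d\mu^k\le e^{Ck^3}$.*

**Proof.** Partition $J$ by Lemma 1 with $N=\max(k,k_0)$, and insert the first series of (A.3) into $\Delta(J)$. A walk that misses block $j$ does not depend on $I\cap J_j$, so it cancels in the alternating sum.

A walk of length $m$ that visits all $r$ blocks contains a spanning tree. Each of its other $m-r$ steps contributes a factor at most $1/(2N)$. There are at most $N^m$ such walks. Hence

$$\|\Delta(J)\|^2\le(2^{k+1}N^N)^2\sum_{\text{rooted trees}}\langle w,M_{J_{\rm root}}w\rangle\prod_{\text{edges }jl}\operatorname{tr}(M_{J_j}M_{J_l}).$$

The same bound holds for $\Theta(J)^2$. Here the alternating sum runs over the sets $I$ containing $p$. Use the second series of (A.3), with $j$ the block of $p$, together with

$$t_p^{-2}\langle e_p,(\mathrm{Id}-M_j)z\rangle^2\le\langle z,M_jz\rangle.$$

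The walk $j,j_1,\dots,j_m$ must again visit every block.

Sum over the at most $k^k$ partitions and $k^k$ rooted trees, and integrate out the blocks leaf by leaf. A block of size $l$ contributes at most $k\|Q_l^N\|$. Lemma 3 completes the proof. □

**Proof of Proposition 2.2.** The bound on $Q_1$ bounds the $\sigma_i$. Multiplying $S$ by a small constant leaves the $e_i$ unchanged and decreases both $\mu$ and $\rho_n(S)$. So we may assume $\sigma_i^\alpha\le1/2$. Let $\omega$ be a Poisson process of points with intensity $2\mu$. We first prove

$$(A.7)\qquad E(\mathrm{Id}+H_\omega)^{-1}\ge c\,\mathrm{Id}.$$

By monotone convergence we may delete the points of scale below some $t_*>0$, provided $c$ does not depend on $t_*$. By the Cauchy–Schwarz inequality, it suffices to find a random vector $G(\omega)$ with

$$EG=w,\qquad E\langle G,(\mathrm{Id}+H_\omega)G\rangle\le C.$$

The bounds of Lemma 4 grow too fast to be summed directly. We therefore dilate the scales in the terms of high order.

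For $p=(i,t)$ let $p^l=(i,2^lt)$. Call $p^l$ *absent* if $2^lt>1$, and let $\Delta$ vanish when one of its arguments is absent. Call $l=(l_1,\dots,l_k)\in\mathbb N^k$ *admissible* if its $j$th smallest entry is at least $j^3$ for every $j$. Deleting an entry preserves admissibility. If $l$ is admissible, then $(l,l_{k+1})$ is admissible exactly when $l_{k+1}\ge m(l)$, for some $m(l)\le(k+1)^3$.

For $J=(p_1,\dots,p_k)$ write $J^l=(p_1^{l_1},\dots,p_k^{l_k})$. Define symmetric kernels by $g_0=w$ and

$$g_k(J)=\sum_{l\text{ admissible}}\ \sum_{\epsilon\in\{0,1\}^k}(-1)^{|\epsilon|}\Delta(J^{l+\epsilon}).$$

On scales at least $t_*$ these sums are finite, and $g_k=0$ for large $k$. Telescoping in $l_{k+1}$ gives

$$(A.8)\qquad g_k(J)+g_{k+1}(J,p)=\sum_{l,\epsilon}(-1)^{|\epsilon|}\big[\Delta(J^{l+\epsilon})+\Delta(J^{l+\epsilon},p^{m(l)})\big].$$

Apply $t_p^{-1}\langle e_p,\cdot\rangle$ to a bracket in (A.8). If $p^{m(l)}$ is present, the result is $2^{m(l)}\Theta(J^{l+\epsilon},p^{m(l)})$. If it is absent, the result has modulus at most $2^{m(l)}|\langle e_p,\Delta(J^{l+\epsilon})\rangle|$, whose square we integrate in $p$ by the bound on $Q_1$.

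Dilation by $l$ multiplies $L^2(\mu^k)$ norms by $2^{-\alpha\sum l_j/2}$, and

$$\sum_{l\text{ admissible}}2^{-\alpha\sum l_j/2}\le k!\,C^k\,2^{-\alpha k^4/8}.$$

By Lemma 4, both $g_k$ and $t_p^{-1}\langle e_p,g_k(J)+g_{k+1}(J,p)\rangle$ therefore have $L^2$ norm at most

$$(A.9)\qquad e^{C(k+1)^3}\,2^{-\alpha k^4/8}.$$

We use three standard facts about a Poisson process of intensity $\nu$ and its compensated multiple integrals $\mathbf I_k$ (Last and Penrose 2018, Chapters 4, 12 and 18).

- The $\mathbf I_k$ are orthogonal, and $E\mathbf I_k(g)^2=k!\|g\|^2$ for symmetric $g$.
- Adding a point $p$ increases $\mathbf I_k(g)$ by $k\mathbf I_{k-1}(g(\cdot,p))$.
- $E\sum_{p\in\omega}F(p,\omega)=\int EF(p,\omega\cup p)\,\nu(dp)$.

Put $G=\sum_k\mathbf I_k(g_k)/k!$. Then $EG=w$, and

$$G(\omega\cup p)=\sum_k\mathbf I_k\big(g_k+g_{k+1}(\cdot,p)\big)/k!.$$

So (A.9) bounds both $E\|G\|^2$ and $E\langle G,H_\omega G\rangle$ by a constant. This proves (A.7).

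It remains to pass to the $U_i$. The smallest scale of index $i$ in $\omega$ is at most $t$ with probability $1-e^{-2h(\sigma_i)t^\alpha}\ge(\sigma_it)^\alpha$. Couple the variables, independently over $i$, so that this scale is at most $U_i/\sigma_i$ whenever $U_i\le\sigma_i$. On $\{U_i>\sigma_i\}$, redraw $U_i$ independently from its conditional law. Note that $E(\sigma_i^2U_i^{-2}\mid U_i>\sigma_i)\lesssim h(\sigma_i)$.

For $z=(\mathrm{Id}+H_\omega)^{-1}S^{1/2}v$, the coupling and the bound on $Q_1$ give

$$E\Big(\|z\|^2+\sum_i\sigma_i^2\langle e_i,z\rangle^2/U_i^2\Big)\lesssim E\langle z,(\mathrm{Id}+H_\omega)z\rangle\le\langle v,Sv\rangle.$$

Also $E\langle S^{1/2}v,z\rangle\ge c\langle v,Sv\rangle$ by (A.7). Insert a small constant multiple of $z$ into (2.2) with $A=S^{1/2}$. □

### A.3. Unbiased statistics.

Let $\tau_j$ be the distance from $\varepsilon_j$ to the nearer end of $(a,b)$. Then $P(\tau_j\le t)\lesssim t^\alpha$.

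**Lemma 5.** *Let $k\le k_0$, $\gamma\in R^k$ and $r>0$. There is a function $\psi$ on $R^k$ such that, for every $u\in[-2L,2L]^k$,*

$$E\psi(u+\varepsilon)=\Lambda:=\sum_j\gamma_ju_j.$$

*For each such $u$ and each nonempty $I\subset\{1,\dots,k\}$, the variable $E[\psi(u+\varepsilon)\mid\varepsilon_j,\ j\in I]$ is a finite sum of terms $\varphi$, at most two for each $\kappa=1,2,4,\dots$. Each term has a number $R\ge r$ with $R\asymp(r+|\Lambda|)/\kappa$ such that, with $\lambda_j=\min(1,R/|\gamma_j|)$,*

$$(A.10)\qquad |\varphi|\lesssim R\prod_{j\in I}\lambda_j^{-\alpha}1\{\tau_j\le C\kappa\lambda_j\}.$$

*If $\alpha\le1$, then also*

$$(A.11)\qquad E\varphi^2\lesssim R^2\kappa^{(|I|-1)\alpha}\prod_{j\in I}\lambda_j^{-\alpha}.$$

**Proof.** Let $\Phi(z)=Ee^{-z(b-\varepsilon)}$. On $x>0$, the density of $b-\varepsilon$ is a sum of three terms:

- a multiple $c_0x^{\alpha-1}e^{-x}$ with $c_0>0$;
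- $x^\alpha$ times a smooth, exponentially decaying function;
- $(b-a-x)_+^{\alpha-1}$ times a smooth function supported in $x\ge(b-a)/2$.

Cut the last two dyadically at their singularities and integrate by parts. Uniformly in $\operatorname{Re}z\ge1$, this gives

$$\Phi(z)=c_0\Gamma(\alpha)(z+1)^{-\alpha}+O(|z|^{-\alpha-1})+O\big(e^{-(b-a)\operatorname{Re}z/2}|z|^{-\alpha}\big).$$

Hence $|\Phi(z)|\ge c|z|^{-\alpha}$ on some half-plane $\operatorname{Re}z\ge z_0$. For $G\in C_c^\infty(R)$ define

$$\mathcal LG(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=z_0}\frac{e^{zx}}{\Phi(z)}\Big(\int e^{-zy}G(y)\,dy\Big)dz.$$

Then $E\mathcal LG(u+\varepsilon-b)=G(u)$. Moving the contour to the right shows that $\mathcal LG$ vanishes to the left of the support of $G$.

Fix $\chi\in C_c^\infty$ equal to $1$ on $[-2L,2L]$. The Fourier transform of $e^{-z_0x}\chi G$ is $\hat G$ convolved with a Schwartz function. So on a fixed bounded interval,

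$$(A.12)\qquad \sup|\mathcal L(\chi G)|\lesssim\|(1+|\xi|)^\alpha\hat G\|_1,\qquad \|\mathcal L(\chi G)\|_2\lesssim\|(1+|\xi|)^\alpha\hat G\|_2.$$

In the first bound, $\hat G$ may be a measure.

Reflecting a coordinate preserves the form (1.2), so assume all $\gamma_j\ge0$. Take a smooth $g$ that vanishes on $(-\infty,-1]$ and satisfies $g(x)-g(-x)=x$. It suffices to construct a statistic with mean $rg(\Lambda/r)$. Reflecting all coordinates then gives one with mean $rg(-\Lambda/r)$, and $\psi$ is the difference.

Write $g(x)=\sum_{l\ge0}2^lg_l(x/2^l)$. Here the $g_l$ are bounded in $C^\infty$, $g_0$ is supported in $[-1,2]$, and the others are supported in $[1/2,2]$. For $R=2^lr$ put

$$G_R(u)=R\,g_l\Big(\sum_j\gamma_ju_j/R\Big)\prod_j\chi(u_j).$$

Only finitely many $G_R$ are nonzero. The required statistic is $\sum_R\mathcal L^{\otimes k}G_R$, evaluated at $(u_j+\varepsilon_j-b)_j$. Taking the conditional expectation removes $\mathcal L$ from the coordinates outside $I$. Let $\varphi$ be the resulting term of index $R$.

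By the support property, $\varphi=0$ unless $R\le2(r+|\Lambda|)$ and $\gamma_j\tau_j\le r+|\Lambda|$ for all $j\in I$. Let $\kappa$ be the power of $2$ with $\kappa\le2(r+|\Lambda|)/R<2\kappa$. This gives the indicators in (A.10).

Now write $g_l$ as a Fourier integral in $\xi$. By (A.12), applying $\mathcal L$ to $\chi(u_j)e^{i\xi\gamma_ju_j/R}$ costs a factor $O((1+|\xi|)^\alpha\lambda_j^{-\alpha})$. Since $\hat g_l$ decays rapidly, $|\varphi|\lesssim W:=R\prod_I\lambda_j^{-\alpha}$. This proves (A.10).

For (A.11), single out one $j\in I$. Treat the other coordinates as before, and use the second bound of (A.12) in coordinate $j$. This gives $\int\varphi^2d\varepsilon_j\lesssim W^2\lambda_j$; when $\lambda_j=1$, it already follows from (A.10). For $\alpha\le1$, the set $\{\tau_j\le\lambda_j\}$ has probability $O(\lambda_j^\alpha)$, and $f\lesssim\lambda_j^{\alpha-1}$ outside it. So the mean of $\varphi^2$ over $\varepsilon_j$ is $O(W^2\lambda_j^\alpha)$. The indicators of the other coordinates supply the remaining factors. □

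### A.4. Proof of Proposition 2.1.

As before, we may work in finite dimension.

*Step 1. The operator $S$.* For $D\subset\{1,\dots,n\}$, let $\Sigma(D)$ be the covariance of $\theta-E(\theta\mid y_D)$. It decreases with $D$ and has trace at most $\delta^2$. Let $s_i$ be independent uniform variables on $[0,1]$, independent of everything else. Put $D_s=\{i:s_i\le s\}$ and $\Sigma_s=E\Sigma(D_s)$. Differentiating this polynomial in $s$ gives

$$-\dot\Sigma_s=\sum_iV_i,\qquad V_i=E[\Sigma(D_s\setminus i)-\Sigma(D_s\cup i)]\ge0.$$

Define $\epsilon_1=\min(\alpha,1)$ and $\epsilon_k=\alpha\epsilon_{k-1}/4$. Fix $m\ge4(k_0+1)/\epsilon_{k_0}$, and set

$$S=m2^m\int_0^{1/2}s^{m-1}\Sigma_s\,ds.$$

Then $\operatorname{tr}S\le\delta^2$, so $\sigma_i\le L$. Also $S\ge\Sigma_1$, so $\langle v,Sv\rangle$ is at least the Bayes risk. It remains to bound the $Q_k$.

All the residuals lie in the range of $S$. Put $\zeta(D)=S^{-1/2}(\theta-E(\theta\mid y_D))$, and from now on express $\Sigma(D)$, $\Sigma_s$ and $V_i$ in these coordinates. For $s\le1/2$ let $K=s^{-m/2}$. Monotonicity in $s$ gives

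$$(A.13)\qquad \Sigma_s\le\Sigma_{s/2}\le K^2\,\mathrm{Id}.$$

Note also that $|\sigma_i\langle e_i,\zeta(D)\rangle|\le2L$.

Fix a vector $w$, and put $F(s)=\langle w,(\Sigma_s-\dot\Sigma_s)w\rangle$. Integration by parts gives $\int_0^{1/2}s^mF\,ds\lesssim\|w\|^2$. We prove by induction on $k\le k_0$ that

$$(A.14)\qquad \langle\Sigma_sw,Q_k\Sigma_sw\rangle\lesssim s^{-2k}K^{2-\epsilon_k}F(s).$$

This implies $\|Q_k\|\le C$. Indeed $w=m2^m\int_0^{1/2}s^{m-1}\Sigma_sw\,ds$, so

$$\|Q_k^{1/2}w\|\lesssim\int_0^{1/2}(s^mF)^{1/2}s^{m\epsilon_k/4-1-k}\,ds\lesssim\|w\|.$$

*Step 2. The case $k=1$.* Put $\zeta^-=\zeta(D_s\setminus i)$, $\zeta^+=\zeta(D_s\cup i)$ and $u=\sigma_i\langle e_i,\zeta^-\rangle$. By (A.13), $Eu^2\le2K^2\sigma_i^2$.

The variable $u+\varepsilon_i$ is a function of the data in $D_s\cup i$. Let $\psi=\psi(u+\varepsilon_i)$ be unbiased for $u$. It is uncorrelated with $\zeta^+$. Since $\Sigma_s=\operatorname{Cov}\zeta^--sV_i$ and $V_i=\operatorname{Cov}(\zeta^--\zeta^+)$,

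$$\sigma_i\langle e_i,\Sigma_sw\rangle=E\langle w,\zeta^--\zeta^+\rangle(\psi-su).$$

As $E(\psi-su)^2\le E\psi^2$, we obtain

$$(A.15)\qquad \sigma_i^2\langle e_i,\Sigma_sw\rangle^2\le\langle w,V_iw\rangle\,E\psi^2.$$

For $\alpha<2$, use Lemma 5 with $\gamma=1$ and $r=\min(1,K\sigma_i)$. Given $u$, the term of index $\kappa$ has $L^2$ norm $O((r+|u|)r^{-\alpha/2}\kappa^{\alpha/2-1})$ by (A.10). Since $Eu^2\lesssim r^2$, it follows that $E\psi^2\lesssim(K\sigma_i)^{2-\alpha}$.

For $\alpha=2$ and $r\le1$, (A.10) bounds the statistic by $Cr^{-1}1\{\tau_i\le C(r+|u|)\}$. Average the statistics over $r=2^{-l}$, $0\le l<M$, where $M=\lceil\frac12\log_2(e+1/\sigma_i)\rceil$. The average satisfies

$$|\psi|\lesssim M^{-1}\big[\min(1/\tau_i,2^M)+2^M1\{\tau_i\le C|u|\}\big].$$

So $E\psi^2\lesssim M^{-2}(M+Eu^2/\sigma_i)\lesssim K/M$, using $u^2\le2L|u|$.

In both cases $E\psi^2\lesssim K^{2-\epsilon_1}\sigma_i^2/h(\sigma_i)$. Insert this in (A.15), multiply by $h(\sigma_i)/\sigma_i^2$, and sum over $i$. This gives (A.14) for $k=1$.

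*Step 3. Reductions for $2\le k\le k_0$.* Now $\alpha\le1$. By induction $Q_1,\dots,Q_{k-1}$ are bounded, so Lemma 2 applies with $N=k_0$. Put $\eta=\epsilon_{k-1}/4$, so that $\epsilon_k=\alpha\eta$.

Suppose a cluster has a repeated index or a scale at least $K^{-\eta}$. Then $M_J\lesssim K^{2\eta}M_J^-$ by (A.1) or (A.2). By (A.5) and induction, such clusters contribute no more than the right side of (A.14).

Let $\mathcal C$ be the set of remaining clusters. By (2.3), $M_J$ is a sum of $k$ operators $d_Jd_J'$, where $d_J=\sum\beta_pe_p$ and $\beta$ is a column of $\Gamma_J^{-1/2}$. These satisfy

$$\|d_J\|^2+\sum_p\beta_p^2t_p^2=1.$$

Fix the column. We must bound $\int_{\mathcal C}\langle d_J,\Sigma_sw\rangle^2d\mu^k$.

Let $[J]$ be the index set of $J$, and put $\Sigma^J=E\Sigma(D_s\cup[J])$. Adding the indices one at a time gives

$$0\le\Sigma_s-\Sigma^J\le s^{-k}\sum_{i\in[J]}V_i.$$

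With (A.13), this yields

$$\langle d_J,(\Sigma_s-\Sigma^J)w\rangle^2\le K^2s^{-k}\sum_{i\in[J]}\langle w,V_iw\rangle.$$

By (A.4), the members of $\mathcal C$ containing a given index have measure $O(K^{-\alpha\eta})$. So the integral of the left side is $O(s^{-k}K^{2-\epsilon_k}F(s))$. It remains to treat $\langle d_J,\Sigma^Jw\rangle$.

Put $u_i=\sigma_i\langle e_i,\zeta(D_{s/2})\rangle$ and $\Lambda_J=\langle d_J,\zeta(D_{s/2})\rangle$. Then $E\Lambda_J^2\le K^2$. Let $\psi_J$ be the statistic of Lemma 5 with $r=K$ and $\gamma_p=\beta_p/\sigma_i$ for $p=(i,t)\in J$, evaluated at $(u_i+\varepsilon_i)_{i\in[J]}$. Let

$$\chi_J=\prod_{i\in[J]}\frac2s\,1\{s/2<s_i\le s\}.$$

The product $\chi_J\psi_J$ is a function of the $s_i$ and of $y_{D_s}$. So is $\zeta(D_{s/2})-\zeta(D_s)$. Given these variables, $\zeta(D_s)$ has mean zero. Therefore

$$\langle d_J,\Sigma^Jw\rangle=-E\langle w,\zeta(D_s)\rangle\,\chi_J(\psi_J-\Lambda_J).$$

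By duality and the Cauchy–Schwarz inequality, it suffices to prove

$$(A.16)\qquad E\Big(\int_{\mathcal C}q_J\chi_J(\psi_J-\Lambda_J)\,d\mu^k\Big)^2\lesssim s^{-2k}K^{2-\alpha\eta}\int q_J^2\,d\mu^k.$$

We may take $q$ bounded and supported on scales bounded away from zero.

*Step 4. Proof of (A.16).* Condition on $\theta$, the $s_i$ and $y_{D_{s/2}}$. The errors with indices outside $D_{s/2}$ remain independent with density $f$, and the integral in (A.16) has mean zero. Put $B_J=|q_J|\chi_J(K+|\Lambda_J|)$. Unconditionally, $EB_J^2\lesssim s^{-2k}K^2q_J^2$. So it is enough to bound the conditional variance by $CK^{-\alpha\eta}\int B_J^2d\mu^k$.

By Hoeffding's (1948) orthogonal decomposition, this variance is at most

$$\sum_{I\ne\emptyset}E\Big(\int_{J\in\mathcal C,\ [J]\supset I}q_J\chi_J\,E[\psi_J\mid\varepsilon_i,\ i\in I]\,d\mu^k\Big)^2.$$

Fix the index set $I$, a value of $\kappa$, and one of the two terms of index $\kappa$ in Lemma 5. Group the clusters by the vector $l\in\{0,1,\dots\}^I$ with $2^{-l_i-1}<\lambda_i\le2^{-l_i}$. Let $X_l$ be the integral of $q_J\chi_J\varphi$ over group $l$, and let $W_l$ be the integral of $B_J$ over it. Put $P_l=\prod_{i\in I}2^{-\alpha l_i}$.

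The bounds (A.10) and (A.11), respectively, give the two entries of the minimum in

$$E|X_lX_{\tilde l}|\lesssim\kappa^{|I|\alpha-2}\,\frac{W_lW_{\tilde l}}{(P_lP_{\tilde l})^{1/2}}\,\min\big(2^{-\alpha\|l-\tilde l\|_1/2},\ \kappa^{-\alpha}\big).$$

Here $|I|\alpha\le2$. Bound the minimum by the geometric mean and sum over $l,\tilde l$. This gives

$$E\Big(\sum_lX_l\Big)^2\lesssim\kappa^{-\alpha/2}\sum_lW_l^2/P_l.$$

For a point $p=(i,t)$ of $J\in\mathcal C$ we have $|\beta_p|\le1/t$ and $t<K^{-\eta}$, while $R\ge K$. Hence $\lambda_i\gtrsim\sigma_itK^\eta$. In group $l$, the point of index $i\in I$ therefore lies in a set of $\mu$-measure $O(2^{-\alpha l_i}K^{-\alpha\eta})$. By (A.4), the whole group has measure $O(P_lK^{-\alpha\eta})$. The Cauchy–Schwarz inequality now gives

$$\sum_lW_l^2/P_l\lesssim K^{-\alpha\eta}\int_{[J]\supset I}B_J^2\,d\mu^k.$$

Sum over $\kappa=1,2,4,\dots$ by Minkowski's inequality. Then sum over $I$, counting each $J$ at most $2^k$ times. This proves (A.16), hence (A.14) and the proposition. □
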